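\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\bE{\mathbb{E}} \def\bR{\mathbb{R}} \def\bZ{\mathbb{Z}}
\def\cG{\mathcal{G}} \def\cY{\mathcal{Y}} \def\cE{\mathcal{E}}
\def\cS{\mathcal{S}} \def\cP{\mathcal{P}} \def\cB{\mathcal{B}}
\def\NN{\mathcal{NN}} \def\TV{\mathrm{TV}} \def\one{\mathbf{1}}

\begin{document}
\title{On the sample complexity of testing deep generative networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For most classical families of distributions, testing a hypothesis takes far fewer samples than learning the distribution. We prove that this saving disappears for deep generative networks. For ReLU generators of width $W$, depth $L$ and latent dimension $k\le W$, goodness-of-fit testing at total variation distance $\epsilon$ requires of order $kW^2L^2\log(eW/k)/\epsilon^2$ samples, even with scalar outputs and unlimited computation. For a uniform source and depth at most polynomial in the width, this is the exact order for goodness-of-fit, two-sample and likelihood-free testing, and it already suffices for learning. The same holds for a Gaussian source with $k\ge2$, up to a doubly logarithmic term. We also find a sharp threshold for detecting that the latent dimension is smaller than the output dimension $d$. A large generator with $P$ parameters can pass for the uniform distribution on the cube for $(1-o(1))P/(d-k)$ samples, while any larger number than $P/(d-k)$ allows a test that never errs.
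\end{abstract}

\section{Introduction}

A deep generative model produces data by passing a simple random vector through a neural network. Its likelihood is usually unavailable, so it has to be judged from its samples. One looks for repeated outputs to detect mode collapse \cite{ARZ}, or trains a classifier to separate generated from real data \cite{LO}. Statistical theory gives reason to hope that such checks are cheap. A distribution on $N$ points can be tested against a reference with $O(\sqrt N/\epsilon^2)$ samples, although learning it takes $\Theta(N/\epsilon^2)$, and similar savings hold for many other families. For network generators, we know of no result that decides whether a saving exists. Is it easier to test a generator than to learn it? How does the cost depend on the architecture? And how many samples reveal that a generator has too few latent dimensions to produce a density?

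\subsection{Our contributions}

We answer these questions for ReLU networks with arbitrary real weights.

For total variation, we construct generators that are $\epsilon$-far from a fixed reference, yet cannot be distinguished from it with $cV/\epsilon^2$ samples, where
\[
V:=kW^2L^2\log(eW/k).
\]
The direct lower bound, which stores a hard discrete distribution in the network, has order $W\sqrt L/\epsilon^2$. An upper bound by the minimum distance method shows that our bound is tight, and that testing and learning have the same order of sample complexity. It follows that likelihood-free testing admits no trade-off between simulated and observed data for this class.

For the latent dimension, we show that the number of samples needed to distinguish generators with $k<d$ from the uniform distribution on $[0,1]^d$ is asymptotic to $P/(d-k)$, with leading constant one. A generator that merely memorizes points is exposed by a repeated output after roughly the square root of this number.

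\subsection{Related work}

The gap between testing and estimation was established for smooth densities by Ingster \cite{Ing}, for the uniform distribution on a finite set by Paninski \cite{Pan} and earlier authors, and for many structured univariate families in \cite{DKN}. Gerber and Polyanskiy \cite{GP} studied likelihood-free testing for several nonparametric classes. They showed that additional observed data can replace simulated data, so that inference is possible without estimating the simulated distributions. There are also models with little or no gap, such as very sparse Gaussian means \cite{Bar}. None of these results covers deep generators.

Arora et al.\ \cite{AGLMZ} showed that distributions with small support can fool discriminators of bounded size, which led to the birthday test of \cite{ARZ}. The papers \cite{CLL,CLLM} construct generators that are hard to distinguish from simple distributions for statistical query algorithms or, under a cryptographic assumption, for network discriminators. Our lower bounds apply to all tests. Guarantees for learning in total variation are available for one-layer generators \cite{WDS}, for invertible generators \cite{Lia}, and for deep generators whose internal activations are observed \cite{JKURP}. Testing the dimension of a manifold with bounded reach was studied in \cite{KRW}.

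Our proofs use several known ideas. Networks can spread a low-dimensional source over a high-dimensional space \cite{BT}, and can store of order $W^2L$ real numbers \cite{DDFHP}. From Yang, Li and Wang \cite{YLW} we use the vector-valued form of this storage bound, the generation of discrete distributions through steep transitions, and a dimension count. Summing a few table entries to imitate independent randomness comes from hashing \cite{Sie,DP}, and Lemma \ref{rank} is a version of a theorem of Calkin \cite{Cal}. We bound the distance to the reference by the second moment method, as is done for planted constraint problems \cite{Ber}. The upper bound combines the method of Yatracos \cite{Yat,DL} with the counting of sign patterns \cite{GJ,BHLM,PR}.

\subsection{Notation and definition}

We write $[m]=\{0,\dots,m-1\}$, $\sigma(x)=\max\{x,0\}$ and $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive universal constants, which may change from line to line.

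\begin{definition}[Generators]
The class $\NN(W,L)$ consists of the maps $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where the $A_l$ are affine and each of the $L$ hidden layers has $W$ units. For maps from $\bR^k$ to $\bR^d$, the number of parameters is
\[
P=W(k+1)+(L-1)W(W+1)+d(W+1).
\]
The source $\nu$ is either uniform on $[0,1]^k$ or standard Gaussian on $\bR^k$. We denote by $\phi_\#\nu$ the law of $\phi(Z)$ for $Z\sim\nu$, and set $\cG=\{\phi_\#\nu:\phi\in\NN(W,L)\}$.
\end{definition}

Narrower and shallower networks are included, since we may add zero units and $\sigma\circ\sigma=\sigma$. We consider the following tasks. Samples are independent, and each task must be solved with probability at least $2/3$ on every admissible instance.
\begin{itemize}
\item \emph{Goodness-of-fit testing.} Given a known $\mu_0\in\cG$ and $n$ samples from $\mu\in\cG$, decide between $\mu=\mu_0$ and $\TV(\mu,\mu_0)\ge\epsilon$.
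\item \emph{Two-sample testing.} Given $n$ samples from each of $\mu,\mu'\in\cG$, decide between $\mu=\mu'$ and $\TV(\mu,\mu')\ge\epsilon$.
\item \emph{Likelihood-free testing.} Given $n$ simulated samples from each of $\mu,\mu'\in\cG$ with $\TV(\mu,\mu')\ge\epsilon$, and $n'$ observations from one of the two, decide which one produced the observations.
\item \emph{Learning.} Given $n$ samples from $\mu\in\cG$, output $\hat\mu$ with $\TV(\hat\mu,\mu)\le\epsilon$.
\end{itemize}
The smallest sufficient values of $n$ for the first, second and fourth tasks are denoted by $n_{\rm gof}$, $n_{\rm two}$ and $n_{\rm learn}$.

\section{Testing complexity of generative networks}

\subsection{Testing in total variation}

A generator that selects one of $J$ stored points starts to repeat itself after about $\sqrt J$ samples. We improve on this construction in two ways. First, each sample depends on the sum of three randomly selected table entries, so that using an entry twice causes no visible coincidence. Second, each entry has $T$ binary digits. The generator adds the sum to a random integer in which one randomly chosen digit has been set to zero. The sample then carries information about the table at the scale of that digit, although the network never extracts a digit from the table. A network can store $J\asymp W^2L$ entries and produce $T\asymp kL\log(eW/k)$ random digits, and we show that detection requires of order $JT/\epsilon^2$ samples.

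\begin{theorem}\label{lower}
Let $W,L\ge C$, $1\le k\le W$, $d\ge1$ and $0<\epsilon\le1/4$. Let the source be uniform, or Gaussian with $k\ge2$. If $n\le cV/\epsilon^2$, there are $\mu_0\in\cG$ and a random $\mu\in\cG$ such that $\TV(\mu,\mu_0)\ge\epsilon$ always, and
\[
\TV\big(\bE\,\mu^{\otimes n},\ \mu_0^{\otimes n}\big)\le 1/10 .
\]
For the uniform source, $\mu_0$ can be taken to be the uniform distribution on a segment.
\end{theorem}

Thus even uniformity testing on $[0,1]$ is hard. To show that the bound is tight, we use a class of sets that witnesses the distance between any two generators. Put
\[
V_+:=V+W^2L^2\log L+W^2L\log\log(1/\epsilon),
\]
where the last term is omitted for the uniform source. The following proposition is proved in the appendix.

\begin{proposition}\label{vc}
Let $1\le k\le W$, $L,d\ge1$ and $0<\epsilon\le1/4$. There is a semialgebraic family $\cY$ of subsets of $\bR^d$, of VC dimension at most $CV_+$, such that
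\[
\|\mu-\mu'\|_\cY:=\sup_{Y\in\cY}|\mu(Y)-\mu'(Y)|\ge\TV(\mu,\mu')-\epsilon/5
\qquad\text{for all }\mu,\mu'\in\cG.
\]
\end{proposition}

The two statements together determine the cost of all four tasks.

\begin{theorem}\label{main}
Under the assumptions of Theorem \ref{lower} on the architecture and the source, and for $0<\epsilon\le1/12$,
\[
cV/\epsilon^2\ \le\ n_{\rm gof},\ n_{\rm two},\ n_{\rm learn}\ \le\ CV_+/\epsilon^2 .
\]
Likelihood-free testing is possible if $n\ge CV_+/\epsilon^2$ and $n'\ge C/\epsilon^2$. It is impossible if $n\le cV/\epsilon^2$ or $n'\le c/\epsilon^2$.
\end{theorem}

Since $k\log(eW/k)\ge\log(eW)$, we have $V_+\le(A+2)V$ whenever $L\le W^A$ and, in the Gaussian case, $\epsilon\ge\exp(-e^{kL})$. In this range the bounds agree up to a constant factor, and they do not depend on $d$. In contrast with the classes in \cite{GP}, no amount of observed data reduces the number of simulations below the order needed to learn the simulators.

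\subsection{Testing the latent dimension}

If $k<d$, every distribution in $\cG$ is singular with respect to Lebesgue measure. It is therefore at total variation distance one from the uniform distribution $\lambda_d$ on $[0,1]^d$. The next theorem identifies the sample size at which this becomes detectable.

\begin{theorem}\label{dim}
Let $1\le k<d$ and let the source be uniform.
\begin{enumerate}
\item[(a)] If $n>P/(d-k)$, there is a Lebesgue null Borel set $A\subseteq\bR^{nd}$ such that $\mu^{\otimes n}(A)=1$ for all $\mu\in\cG$.
\item[(b)] For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $W\ge C_\eta d$, $L\ge C_\eta(d-k)$ and $n\le(1-\eta)P/(d-k)$, then some random $\mu\in\cG$ satisfies
\[
\TV\big(\bE\,\mu^{\otimes n},\ \lambda_d^{\otimes n}\big)\le\eta .
\]
\item[(c)] If $W\ge Cd$, $L\ge C$ and $n\le cP/(d-k)$, the conclusion of (b) holds with $1/10$ in place of $\eta$.
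\end{enumerate}
\end{theorem}

Above the threshold, checking whether the sample lies in $A$ separates $\cG$ from all distributions with a density, with zero error. Slightly below it, the two worst-case error probabilities of every test sum to at least $1-\eta$. Part (c) gives the order of the threshold when the depth is not large compared with $d-k$.

\section{Proofs of main theorems}

\subsection{Sampling and table lookup by networks}

A \emph{gate} is a unit that computes $y\,\one\{s>0\}$, where $y$ and $s$ are affine functions of the preceding layer. A gate can evaluate a threshold ($y=1$) or copy a value to the next layer ($s=1$). A \emph{gated network} may contain both ReLU units and gates. In its width, each gate is counted twice.

\begin{lemma}\label{gate}
If $\phi$ is a gated network of width at most $W$ and depth at most $L$, there are $\phi_M\in\NN(W,L)$ such that, for every $z$, we have $\phi_M(z)=\phi(z)$ for all large $M$. In particular, $\TV((\phi_M)_\#\nu,\phi_\#\nu)\to0$.
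\end{lemma}
\begin{proof}
Replace each gate by $\sigma(M^2s-M+y)-\sigma(M^2s-M)$. For fixed $s,y$ and large $M$, this equals $y$ if $s>0$ and $0$ if $s\le0$. Induction over the layers proves the first claim. Dominated convergence then gives $\nu(\phi_M\ne\phi)\to0$.
\end{proof}

Gated networks can extract exactly uniform digits from either source. We call a uniform coordinate, or a pair of Gaussian coordinates, a \emph{stream}. The Gaussian case below uses repeated rotations in the manner of \cite{BN}.

\begin{lemma}\label{stream}
From a stream one can successively draw independent uniform digits in any prescribed bases. A digit $D\in[B]$ costs one layer of at most $3B$ gates, and every function of $D$ is an affine function of that layer. After the last digit, one gate draws an independent Bernoulli variable with any prescribed mean. A Gaussian stream needs one preparatory layer.
\end{lemma}
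\begin{proof}
The state of a uniform stream is a uniform variable $\xi\in(0,1)$. Copy $\xi$ and compute $e_v=\one\{\xi>v/B\}$ for $1\le v<B$. Then $D=\sum_ve_v$ is uniform, and the new state $B\xi-D$ is uniform and independent of $D$. Since $e_v=\one\{D\ge v\}$, every function of $D$ is affine in the $e_v$.

The state of a Gaussian stream is a vector $\xi\in\bR^2$ whose angle is uniform on a known interval $(0,\beta)$ with $\beta\le\pi$. Initially $\xi=(z_1,|z_2|)$ and $\beta=\pi$. The indicator $e_v$ that the angle exceeds $v\beta/B$ is a threshold of a linear function of $\xi$. Let $R_v$ be the rotation by $-v\beta/B$. Put $D=\sum_ve_v$ and take the new state
\[
R_D\xi=\xi+\sum_{v=1}^{B-1}e_v(R_v-R_{v-1})\xi .
\]
Each summand needs two gates. The new angle is uniform on $(0,\beta/B)$ and independent of the digits drawn so far.

In both cases the Bernoulli variable is obtained by one further threshold.
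\end{proof}

We use two ways of storing tables. The first is a known interpolation result.

\begin{lemma}[{\cite[Lemma 3.1]{YLW}}, extending \cite{DDFHP}]\label{vector}
Let $w\ge7q+1$, $\ell\ge2$ and $J\le(w-q-1)\lfloor\frac{w-q-1}{6q}\rfloor\lfloor\frac\ell2\rfloor$. Every map $[J]\to\bR^q$ is the restriction of a network in $\NN(w,\ell)$.
\end{lemma}

For the sharp threshold we cannot afford to lose a constant factor. In the second construction, almost every weight holds a table entry.

\begin{lemma}\label{table}
Let $m\ge2$, $h\ge0$ and $1\le g_0\le m$ be integers, and put $g=g_02^h$ and $J=m^4g$. For every $t:[J]\to[0,1]$, there is a gated network of width $m^2+Cm$ and depth $g+h+7$ that draws a uniform $j\in[J]$ from a stream and returns $j$, $t(j)$ and the new state. The drawn index does not depend on $t$.
\end{lemma}
\begin{proof}
Identify $j$ with $(l^*,a,b)\in[g]\times[m]^2\times[m]^2$. Drawing these variables takes $h+5$ layers, and they are then copied along. After one more layer we place $g+1$ table layers, indexed by $l=0,\dots,g$. For $i\in\{1,2\}$ and $x\in[m]$, the layer before table layer $l$ computes
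\[
u_{l,i,x}=\one\{l^*=l,\ a_i=x\}+\one\{l^*=l-1,\ b_i=x\}.
\]
Each indicator tests the value of the integer $ml^*+a_i$ or $ml^*+b_i$, so $O(m)$ gates suffice. Table layer $l$ contains the $m^2$ ReLU units
\[
v_{l,x}=\sigma\Big(1+\sum_{x'\in[m]^2}t(l-1,x',x)\,v_{l-1,x'}-2\big(2-u_{l,1,x_1}-u_{l,2,x_2}\big)\Big),\qquad x\in[m]^2,
\]
where the sum is absent for $l=0$.

For $l<l^*$ all these units vanish. Next, $v_{l^*,x}=\one\{x=a\}$ and $v_{l^*+1,x}=(1+t(l^*,a,b))\one\{x=b\}$. In later layers the sum is at most $2$ and the subtracted term is $4$, so the units vanish again. Hence $\sum_{l,x}v_{l,x}=2+t(j)$, and one extra unit per layer accumulates this sum.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We first define the hard family on a finite set. Let $T\le J$ be positive integers and $N=2^T$. For $p\in[T]$ and $y\in\bZ_N$, let $\chi_p(y)$ be $1$ or $-1$ according as the binary digit of $y$ with place value $2^p$ is $0$ or $1$. Let $u$ be the uniform distribution on
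\[
\Omega=[J]^3\times[T]\times\bZ_N .
\]
Given three tables $t_1,t_2,t_3:[J]\to\bZ_N$, write $t(j)=t_1(j_1)+t_2(j_2)+t_3(j_3)$. For $\alpha\in(0,1)$, define $\mu_t$ by
\[
\frac{d\mu_t}{du}(j,p,y)=1+\alpha\,\chi_p\big(y-t(j)\big).
\]
For every $t$ we have $\TV(\mu_t,u)=\alpha/2$.

\begin{lemma}\label{second}
If all table entries are independent and uniform, and $n\le JT/(10\alpha^2)$, then $\TV(\bE\,\mu_t^{\otimes n},u^{\otimes n})\le1/15$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the density of $\bE\,\mu_t^{\otimes n}$ with respect to $u^{\otimes n}$. Let $t'$ be an independent copy of $t$. The tables $\delta_i=t_i-t_i'$ again have independent uniform entries. With $\tau=n\alpha^2/T\le J/10$,
\begin{equation}\label{moment}
\int\Lambda^2\,du^{\otimes n}=\bE\Big(1+\frac{\alpha^2}{T}\sum_{p\in[T]}Q_p\Big)^n\le\bE\prod_{p\in[T]}e^{\tau Q_p},
\end{equation}
where
\[
Q_p=\frac1{J^3N}\sum_{j\in[J]^3}\sum_{y\in\bZ_N}\chi_p(y)\,\chi_p\big(y+\delta(j)\big).
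\]
Because $\chi_p(y+2^p)=-\chi_p(y)$, the Fourier expansion of $\chi_p$ on $\bZ_{2^{p+1}}$ contains only odd frequencies $\omega$. The squared moduli $a_\omega$ of its coefficients sum to one, and
\[
Q_p=\sum_{\omega\ \rm odd}a_\omega\,{\rm Re}\,(X_{1,\omega}X_{2,\omega}X_{3,\omega}),\qquad
X_{i,\omega}=\frac1J\sum_{x\in[J]}\exp\Big(\frac{2\pi\sqrt{-1}\,\omega\,\delta_i(x)}{2^{p+1}}\Big).
\]

Condition on all entries of $\delta$ modulo $2^p$. This determines $Q_0,\dots,Q_{p-1}$. Fix an odd $\omega$ and drop it from the notation. Changing digit $p$ of an entry changes the sign of its term. Hence $X_1,X_2,X_3$ are conditionally independent, and each is an average of $J$ fixed unit complex numbers with independent uniform signs. The expectations in the next three displays are conditional.

Averaging over $X_3$ and using $\cosh x\le e^{x^2/2}$ gives
\[
\bE\,e^{\tau\,{\rm Re}(X_1X_2X_3)}\le\bE\,e^{\tau^2|X_1X_2|^2/(2J)}\le\bE\,e^{J|X_1|^2|X_2|^2/200}.
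\]
We have $|X_2|^2\le1$ and $\bE|X_2|^2=1/J$. By convexity in $|X_2|^2$, the right side is at most
\[
1+J^{-1}\big(\bE\,e^{J|X_1|^2/200}-1\big).
\]
If $G$ is an independent standard Gaussian vector in $\bR^2\cong\mathbb C$, then
\[
\bE\,e^{J|X_1|^2/200}=\bE\,e^{\sqrt J\langle G,X_1\rangle/10}\le\bE\,e^{|G|^2/200}=\frac{100}{99}.
\]
By Jensen's inequality for the weights $a_\omega$, the conditional expectation of $e^{\tau Q_p}$ is therefore at most $1+1/(99J)$.

Apply this bound in (\ref{moment}) for $p=T-1,T-2,\dots,0$. We obtain $\int\Lambda^2du^{\otimes n}\le e^{T/(99J)}\le e^{1/99}$. By the Cauchy--Schwarz inequality, the total variation distance is at most $\frac12(e^{1/99}-1)^{1/2}<1/15$.
\end{proof}

We identify $(j,p,y)\in\Omega$ with the integer $y+N(p+T(j_1+Jj_2+J^2j_3))$, placed on the first coordinate axis of $\bR^d$.

\begin{lemma}\label{realize}
Under the assumptions of Theorem \ref{lower}, there are $T\le J$ with $JT\ge cV$ such that $u$ and all $\mu_t$ are generated by gated networks of width at most $W$ and depth at most $L$.
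\end{lemma}
\begin{proof}
Let $w=\lfloor W/C_0\rfloor$ and $\ell=\lfloor L/C_0\rfloor$, where the universal constant $C_0$ is chosen at the end. We may assume $w\ge32$ and $\ell\ge1$. The source provides $k_0$ independent streams, where $k_0=k$ or $k_0=\lfloor k/2\rfloor$. Put
\[
\kappa=\min\{k_0,\lfloor w/2\rfloor\},\qquad s=\lfloor\log_2(w/\kappa)\rfloor .
\]
Then $\kappa\ge ck$, and $s\ge\max\{1,\log_2(w/k)-1\}\ge c\log(eW/k)$. Let $T$ and $g$ be the largest powers of two not exceeding $\kappa s\ell$ and $\ell$, respectively. Let $m=\lfloor\sqrt w\rfloor$ and $J=m^4g$. Then $T\le w\ell\le w^2\ell/32\le J$ and $JT\ge cV$. The network works in four stages.
\begin{enumerate}
\item Apply Lemma \ref{table} to the tables $t_i/N$, one after another, using the first stream. This produces $j$ and the integers $t_i(j_i)\in[N]$.
\item Draw $p\in[T]$ from the first stream, in bases that are powers of two and at most $w$. Since $T\le w\ell$, this takes $O(1+\log\ell)$ layers.
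\item In each of $\ell$ rounds, draw a digit in base $2^s$ from each of the $\kappa$ streams. Call the first $T$ resulting bits $b_0,\dots,b_{T-1}$. In the layer after $b_i$ is drawn, compute $b_i\one\{p>i\}$ and $b_i\one\{p<i\}$. Accumulate
\[
U=\sum_i2^ib_i,\qquad U'=\sum_{i\ne p}2^ib_i .
\]
This needs $O(\kappa2^s)=O(w)$ gates per layer.
\item Reduce the integer $U'+\sum_it_i(j_i)<4N$ modulo $N$ by three thresholds, and call the result $U''$. Draw a Bernoulli variable $\zeta$ with mean $\alpha$. Output $(j,p,y)$, where $y=U+\zeta(U''-U)$.
\end{enumerate}
Given $(j,p)$, the variable $U$ is uniform on $\bZ_N$, and $U''$ is uniform on $\{y:\chi_p(y-t(j))=1\}$. Thus the output has law $\mu_t$. Setting $\zeta=0$ gives $u$. Only the stream states and a bounded number of other values pass between stages. The total width is $O(w)$ and the total depth is $O(\ell)$, with constants independent of $C_0$, so a large $C_0$ completes the proof.
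\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $\alpha=3\epsilon$, and take $J,T$ from Lemma \ref{realize}. Lemma \ref{second} applies when $n\le cV/\epsilon^2$. By Lemma \ref{gate}, we can replace $u$ and each $\mu_t$ by a member of $\cG$ within distance $\min\{\epsilon/4,1/(100n)\}$. The separation remains at least $3\epsilon/2-\epsilon/2=\epsilon$. The distance between the laws of the samples remains at most $1/15+1/50<1/10$.

For the uniform source, write $\zeta=\one\{\xi>1-\alpha\}$, where $\xi$ is the last state of the stream. The variable equal to $\xi/(1-\alpha)$ if $\zeta=0$, and to $(\xi-1+\alpha)/\alpha$ if $\zeta=1$, is uniform on $(0,1)$ and independent of the output. It is computed by two gates. Adding it to the output preserves all the distances between the finite distributions, and turns $u$ into the uniform distribution on a segment. That distribution belongs to $\cG$ and needs no replacement.
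\end{proof}

\subsection{Proof of Theorem \ref{main}}

We begin with the lower bounds. Let $\mu_0$ and the random $\mu$ be as in Theorem \ref{lower}. The two error probabilities of any goodness-of-fit test sum to at least $9/10>2/3$. A two-sample test gives a goodness-of-fit test by simulating the second sample from $\mu_0$. A learner with accuracy $\epsilon$ gives a goodness-of-fit test at separation $3\epsilon\le1/4$. This proves the three lower bounds.

For likelihood-free testing, compare the ordered pairs of simulators $(\mu_0,\mu)$ and $(\mu,\mu_0)$, with observations from $\mu_0$ in both cases. The correct answers differ. The laws of all the data are within distance $2/10$ for every $n'$, so $n\le cV/\epsilon^2$ is insufficient. Next fix $t$. Then
\[
\TV(\mu_t^{\otimes n'},u^{\otimes n'})\le\tfrac12\big((1+9\epsilon^2)^{n'}-1\big)^{1/2}<1/5
\qquad\text{if } n'\le1/(100\epsilon^2).
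\]
The same strict bound holds for sufficiently close members of $\cG$. So this many observations are insufficient even when both simulators are known.

For the upper bounds, let $\cY$ be given by Proposition \ref{vc}. The empirical distribution $\hat\mu_n$ satisfies $\bE\|\hat\mu_n-\mu\|_\cY\le C\sqrt{{\rm VC}(\cY)/n}$ \cite[Chapters 3 and 4]{DL}. Hence, for $n\ge CV_+/\epsilon^2$, with probability at least $0.9$ each of the one or two empirical distributions is within $\epsilon/10$ of its population in $\|\cdot\|_\cY$. We work on this event.

The statistic $\|\hat\mu_n-\hat\mu'_n\|_\cY$ is at most $\epsilon/5$ if $\mu=\mu'$, and at least $3\epsilon/5$ if $\TV(\mu,\mu')\ge\epsilon$. This solves the first two tasks. For learning, output any $\hat\mu\in\cG$ with $\|\hat\mu-\hat\mu_n\|_\cY\le\epsilon/10$. One exists, and each one satisfies $\TV(\hat\mu,\mu)\le2\epsilon/5$.

For likelihood-free testing, choose $Y\in\cY$ with $|\hat\mu_n(Y)-\hat\mu_n'(Y)|\ge3\epsilon/5$. If $n'\ge C/\epsilon^2$, the frequency of $Y$ among the observations is within $\epsilon/10$ of its mean with probability at least $0.9$. It is then within $\epsilon/5$ of the frequency in the correct simulated sample, and at least $2\epsilon/5$ from the other. \qed

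\subsection{Proof of Theorem \ref{dim}}

We need sums of table entries to remain linearly independent until the tables are almost exhausted.

\begin{lemma}\label{rank}
For every $\eta\in(0,1)$ there is an integer $r$ with the following property. Consider an $n\times rJ$ matrix with independent rows, each a concatenation of $r$ independent, uniformly chosen standard basis vectors of $\bR^J$. As $J\to\infty$, the probability that its rank is $n$ tends to one, uniformly in $n\le(1-\eta)rJ$.
\end{lemma}
\begin{proof}
It suffices to prove independence modulo $2$. A given set of $s$ rows sums to zero modulo $2$ with probability $p_s^r$, where $p_s=\bE(S/J)^s$ and $S$ is a sum of $J$ independent uniform signs. We must show that $\sum_{s\ge1}\binom ns p_s^r\to0$. The number $p_s$ vanishes for odd $s$, is non-increasing along even $s$, and is at most $(s/J)^{s/2}$.

Choose $\gamma\in(0,1)$ such that the binary entropy of $\gamma/2$ is at most $\eta/2$. Choose an integer $K$ with $(1-\gamma)^K\le1/2$. Finally, choose $r\ge\max\{K,4\}$ such that $er2^{2-r/2}\le1$ and $(er/K)^K2^{-r/8}\le1/2$. Assume $J\ge8$.

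For $s\le J/2$,
\[
\binom nsp_s^r\le\big(er(s/J)^{r/2-1}\big)^s\le(s/J)^s\le s2^{1-s}/J,
\]
so these terms contribute $O(1/J)$.

For $J/2<s\le KJ$, comparison with an even integer in $[J/4,J/2]$ gives $p_s\le2^{-J/8}$. These terms contribute at most $(er/K)^{KJ}2^{-rJ/8}\le2^{-J}$.

For $s>KJ$,
\[
p_s\le\Pr\big(|S|>(1-\gamma)J\big)+(1-\gamma)^{KJ}\le3\cdot2^{-(1-\eta/2)J}.
\]
These terms contribute at most $2^n3^r2^{-(1-\eta/2)rJ}\le3^r2^{-\eta rJ/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
Put $q=d-k$.

(a) Let $A$ be the image of the map $(\theta,z_1,\dots,z_n)\mapsto(\phi_\theta(z_1),\dots,\phi_\theta(z_n))$, where $\theta\in\bR^P$ is the parameter vector. The map is locally Lipschitz on $\bR^{P+nk}$. Hence $A$ is a countable union of compact sets, of Hausdorff dimension at most $P+nk<nd$. Every sample from a generator lies in $A$.

(b) Let $r$ be given by Lemma \ref{rank} for $\eta/2$. Take $r$ tables $t_1,\dots,t_r:[J]\to[0,1]^q$ with independent uniform entries. Draw independent uniform indices $j_1(z),\dots,j_r(z)\in[J]$ from the first coordinate of $z$, and set
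\begin{equation}\label{hash}
\phi_t(z)=\Big(z,\ \sum_{i=1}^rt_i(j_i(z))\bmod1\Big)\in[0,1]^k\times[0,1]^q .
\end{equation}
Condition on the latent samples $Z_1,\dots,Z_n$. Their indices form a matrix as in Lemma \ref{rank}. If this integer matrix has rank $n$, it defines a surjective homomorphism $(\bR/\bZ)^{rJ}\to(\bR/\bZ)^n$, which maps the uniform distribution to the uniform distribution. In that case the last $q$ coordinates of the $n$ outputs are conditionally independent and uniform. So the joint law of the outputs differs from $\lambda_d^{\otimes n}$ in total variation by at most the probability of a rank deficiency.

We implement (\ref{hash}) by $qr$ consecutive applications of Lemma \ref{table}, one for each coordinate of each table. The network copies $z$ and the $q$ partial sums along. It restarts the stream from $z_1$ for each output coordinate, so that the same indices are used. One last layer of $O(k+qr)$ gates reduces the sums modulo one.

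Let $m$ be the largest integer with $m^2+Cm+2d\le W$, where $C$ is the constant of Lemma \ref{table}. Each lookup may use $G=\lfloor(L-1)/(qr)\rfloor$ layers. Put $G'=G-\lceil\log_2G\rceil-7$, let $h\ge0$ be the least integer with $G'/2^h\le m$, and let $g=\lfloor G'/2^h\rfloor2^h$. Then $g+h+7\le G$ and $g\ge(1-2/m)G'$. As $W/d$ and $L/q$ tend to infinity with $r$ fixed, the network fits in width $W$ and depth $L$, and
\[
qrJ=qr\,m^4g=(1-o(1))W^2L=(1-o(1))P .
\]
For large $C_\eta$ we therefore have $n\le(1-\eta/2)rJ$, and the probability of a rank deficiency is at most $\eta/2$. Finally, replace $\phi_t$ by the ReLU network $\phi_{t,M}$ of Lemma \ref{gate}. By dominated convergence over $(t,Z_1,\dots,Z_n)$, for large $M$ this changes the sample with probability at most $\eta/2$.

(c) Use (\ref{hash}) with the constant $r$ that Lemma \ref{rank} gives for $\eta=1/2$. Store each vector-valued table by Lemma \ref{vector}, with $w=\lfloor W/C_0\rfloor$, $\ell=\lfloor L/C_0\rfloor$ and $J$ the largest admissible power of two. Since $J\le w^2\ell$, an index can be drawn with width $O(w)$ and depth $O(1+\log\ell)$. The whole network has width $O(w+d)$ and depth $O(\ell)$, so it fits when $C_0$ and then $C$ are large. Moreover $J\ge cW^2L/q\ge cP/q$, and $J$ is as large as we wish when $C$ is large. The argument of (b) now applies for $n\le rJ/2$.
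\end{proof}

\section{Conclusion}

For ReLU generators, goodness-of-fit, two-sample and likelihood-free testing in total variation need the same order of samples as learning. A deficient latent dimension is cheaper to detect, and the parameter count $P/(d-k)$ gives the threshold asymptotically.

Our results have some limits. The bounds in Theorem \ref{main} can differ by a logarithmic factor when the depth is superpolynomial in the width. For Gaussian sources the lower bound assumes $k\ge2$, and the upper bound has an additional $\log\log(1/\epsilon)$ term. The hard generators use large weights of high precision, and we make no claim that the optimal tests are computationally efficient. We do not know the testing complexity for weights of fixed precision or for noisy outputs.

\appendix
\section{Remaining proofs}

We prove Proposition \ref{vc}. Until the last subsection, assume that the source has a density $\rho$ which is a polynomial of degree at most $\Delta$ on a closed box $\cB$ and vanishes outside it. Put
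\[
H=kL\log(eW/k)+L\log L+\log(1+\Delta).
\]
We use three standard facts.
\begin{enumerate}
\item[(F1)] For $m$ polynomials of degree at most $D$ on $\bR^p$, the sets on which their sign vector is constant have in total at most $(8eD(1+m/p))^p$ connected components \cite{BPR}.
\item[(F2)] If the rows of a matrix are the coefficients of affine functions on $\bR^k$, then the signs of its minors determine which sign vectors these functions attain \cite[Chapter 3]{OM}.
\item[(F3)] A list of $W\ge k$ affine functions on $\bR^k$ attains at most $(eW/k)^k$ patterns of positive and non-positive values. This is the usual count of the regions of a hyperplane arrangement.
\end{enumerate}
A matrix with at most $9WL$ rows and $2k$ columns has at most $\binom{9WL+2k}{2k}=e^{O(H)}$ minors. If its entries are polynomials of degree at most $L+1$, its minors have degree $e^{O(H)}$.

\subsection{Counting activation patterns}

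Let $S(\theta)\subseteq\{0,1\}^{WL}$ be the set of activation patterns that $\phi_\theta$ attains on $\bR^k$, where $1$ means a positive pre-activation. By (F3), $|S(\theta)|\le(eW/k)^{kL}\le e^H$. Once a pattern $s$ is prescribed, the pre-activation $\psi_{s,v}(z)$ of unit $v$ and the output $A_sz+b_s$ are affine in $z$. Their coefficients are polynomials in $\theta$ of degree at most $L+1$. The input $z$ has pattern $s$ if and only if $\one\{\psi_{s,v}(z)>0\}=s_v$ for all $v$.

\begin{lemma}\label{list}
There is a collection $\cS$ of at most $e^{O(PH)}$ sets of patterns, each of size at most $e^H$, such that every $S(\theta)$ is contained in a member of $\cS$.
\end{lemma}
\begin{proof}
We first count the $P$-tuples of patterns that lie in a common $S(\theta)$. Fix the first $l-1$ layers of all $P$ patterns. The pre-activations of layer $l$ form $P$ matrices of size $W\times(k+1)$. These have $P(eW/k)^{O(k)}$ minors, of degree at most $(k+1)L$. By (F1), the minors have $(L(eW/k)^k)^{O(P)}$ sign vectors. By (F2) and (F3), each sign vector leaves at most $(eW/k)^{kP}$ choices for layer $l$ of the tuple. Multiplying over the layers gives $e^{O(PH)}$ tuples.

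Let $\cP_s$ be the set of minors of the coefficient matrix of $(\psi_{s,v})_v$ that are not identically zero in $\theta$. By (F2), their signs determine whether $s\in S(\theta)$. Consider one of the finitely many sets $S=S(\theta)$, and fix an input attaining each $s\in S$. Lower the biases of layers $L,L-1,\dots,1$ in turn, by sufficiently small positive amounts. All pre-activations at these inputs become nonzero, and their patterns are preserved. A further small perturbation gives a parameter $\theta_S$ with $S\subseteq S(\theta_S)$ at which no member of $\bigcup_s\cP_s$ vanishes.

We now use a general position argument, as in \cite{PR}. For each $f\in\bigcup_s\cP_s$ choose $0<\delta_f<\min_S|f(\theta_S)|$, in such a way that no $P+1$ equations $f=\pm\delta_f$ with distinct $f$ have a common solution. This is possible because a polynomial image of $\bR^P$ in $\bR^{P+1}$ is a null set. The closed set
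\[
\Theta_S=\Big\{\theta:\ {\rm sgn}(f(\theta_S))\,f(\theta)\ge\delta_f\ \text{ for all }f\in\textstyle\bigcup_{s\in S}\cP_s\Big\}
\]
is nonempty, and $S\subseteq S(\theta)$ on it. Take a point of $\Theta_S$ whose set of tight constraints is maximal. At most $P$ constraints are tight. Let $\Gamma$ be the connected component, through this point, of the set defined by the corresponding equations. By maximality, all other constraints are strict on $\Gamma\cap\Theta_S$. So this set is both open and closed in $\Gamma$, and $\Gamma\subseteq\Theta_S$.

Such a system of equations is specified by one of the tuples counted above, together with at most one minor and one sign for each entry. There are $e^{O(PH)}$ systems, and by (F1) each has $e^{O(PH)}$ components. Choose one parameter $\theta^*$ in every component, and let $\cS$ consist of the sets $S(\theta^*)$.
\end{proof}

\subsection{Sets that attain the total variation distance}

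The distribution $\mu_\theta=(\phi_\theta)_\#\nu$ may have parts of different dimensions. For an affine subspace $E\subseteq\bR^d$ of dimension $r$, let $I$ be the lexicographically first set of $r$ coordinates that parametrize $E$. Let $\lambda_E$ be Lebesgue measure in these coordinates, or the unit mass if $r=0$. For $s\in S(\theta)$ and $x\in\bR^d$, put $E_s=A_s\bR^k+b_s$ and
\[
F_s(x)=\{z\in\cB:\ (2s_v-1)\psi_{s,v}(z)\ge0\text{ for all }v,\ \ A_sz+b_s=x\}.
\]
The weak inequalities here define the closure of the nonempty convex set of inputs with pattern $s$. Passing to the closure adds only a null set. By a linear change of variables, the contribution of pattern $s$ to $\mu_\theta$ has $\lambda_{E_s}$-density
\begin{equation}\label{density}
f_s(x)=|\det(A_s)_{I,K}|^{-1}\int_{F_s(x)}\rho(z)\,dz_{K^c}.
\end{equation}
Here $K$ is the first column basis of $A_s$, and the fibre is parametrized by the coordinates outside $K$. If there are none, the integral is an evaluation. Let $f_{\theta,E}$ be the sum of $f_s$ over all $s\in S(\theta)$ with $E_s=E$.

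Given $\theta$ and $\theta'$, let $\cE$ be the set of subspaces $E_s$ of the two networks. For $E\in\cE$, let $E^\circ$ be $E$ with all members of $\cE$ that do not contain $E$ removed. The sets $E^\circ$ are pairwise disjoint, and $\lambda_E(E\setminus E^\circ)=0$. Consequently, the set
\[
Y_{\theta,\theta'}=\bigcup_{E\in\cE}\{x\in E^\circ:f_{\theta,E}(x)>f_{\theta',E}(x)\}
\]
satisfies
\begin{equation}\label{hahn}
\mu_\theta(Y_{\theta,\theta'})-\mu_{\theta'}(Y_{\theta,\theta'})=\TV(\mu_\theta,\mu_{\theta'}).
\end{equation}
Let $\cY$ be the family of all these sets.

\begin{lemma}\label{count}
The family $\cY$ is semialgebraic and has VC dimension $O(W^2LH)$.
\end{lemma}
\begin{proof}
Suppose $x_1,\dots,x_m$ are shattered. We first reduce to $d\le3W+3$. The construction of $Y_{\theta,\theta'}$ commutes with injective linear maps of the output space, since these multiply all densities on a given $E$ by the same positive number. The set $Y_{\theta,\theta'}$ lies in the span of the $W$ columns and the bias of the last layer of $\phi_\theta$. As one such set contains all the $x_i$, they lie in a subspace $X$ of dimension at most $W+1$. If $d>3W+3$, fix a subspace $X'\supseteq X$ of dimension $3W+3$. For each pair $\theta,\theta'$, some invertible linear map fixes $X$ pointwise and sends the columns and biases of both last layers into $X'$. Hence the points are also shattered by networks with output space $X'$. We may thus assume $d\le3W+3$, so that $P=O(W^2L)$.

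Fix $S,S'\in\cS$. We count the labellings given by pairs with $S(\theta)\subseteq S$ and $S(\theta')\subseteq S'$. For each listed pattern $s$ of either network and each $i$, form the matrix whose rows are the $\psi_{s,v}$, the $2k$ constraints of $\cB$, and the coordinates of $A_sz+b_s-x_i$. For each two listed patterns, also form the $d\times2k$ matrix $(A_s,A_{s'})$. In total these matrices have $me^{O(H)}$ minors, of degree $e^{O(H)}$. By (F1), the minors have constant signs on each of at most
\[
\Xi=\big(e^{O(H)}(1+m/P)\big)^{2P}
\]
connected sets that partition $\bR^{2P}$.

Fix one of these connected sets. By (F2), the following data are constant on it: which listed patterns are attained, the ranks and the index sets $I,K$, which $E_s$ contain $x_i$, and the inclusions among those that do. It is therefore fixed whether $x_i$ belongs to some $E^\circ$, and which patterns contribute to that $E$.

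The face lattice of the polytope $F_s(x_i)$ is also constant, again by (F2). Each vertex solves a fixed nonsingular $k\times k$ subsystem, so its coordinates are ratios of minors. If the polytope is empty or has dimension less than $|K^c|$, then $f_s(x_i)=0$. Otherwise subdivide it barycentrically, using the average of the vertices of each face. The determinant of each resulting simplex in the coordinates $K^c$ is continuous and nonzero on our connected set, so it has constant sign. The integral in (\ref{density}) is thus a fixed polynomial, of degree at most $\Delta+k$, in the coordinates of the vertices.

Let $\Pi$ be the product of those minors of the matrix for $(s,i)$ that do not vanish on the connected set. Then $\Pi^{\Delta+k+1}f_s(x_i)$ agrees there with a polynomial, and both this polynomial and $\Pi^{\Delta+k+1}$ have degree $e^{O(H)}$. The difference $f_{\theta,E}(x_i)-f_{\theta',E}(x_i)$ is a signed sum of at most $2e^H$ such fractions. Their denominators have constant sign. After clearing them, membership of $x_i$ in $Y_{\theta,\theta'}$ is decided by the sign of one polynomial of degree $e^{O(H)}$.

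A second application of (F1) gives at most $\Xi$ labellings on each connected set, after enlarging the constant in $\Xi$. By Lemma \ref{list},
\[
2^m\le|\cS|^2\,\Xi^2\le e^{O(PH)}(1+m/P)^{4P},
\]
which implies $m=O(PH)$. Finally, the same description applies for any $d$ if we list all patterns and treat $x$ as a further variable. It shows that $\{(\theta,\theta',x):x\in Y_{\theta,\theta'}\}$ is semialgebraic.
\end{proof}

\subsection{Proof of Proposition \ref{vc}}

For the uniform source, apply (\ref{hahn}) and Lemma \ref{count} with $\Delta=0$.

For the Gaussian source, let $a\ge1$ and $M=\lceil2a^2\rceil$. On $[-a,a]$, Taylor's theorem gives
\[
0\le\sum_{i=0}^{2M}\frac{(-x^2/2)^i}{i!}-e^{-x^2/2}\le\frac{(a^2/2)^{2M+1}}{(2M+1)!}\le e^{-4a^2}.
\]
After normalization on $[-a,a]$, this polynomial is a probability density within total variation distance $Ce^{-a^2/2}$ of the standard Gaussian. Take $a^2=C\log(k/\epsilon)$, and let $\tilde\nu$ be the $k$-fold product. Then $\TV(\nu,\tilde\nu)\le\epsilon/20$, and $\tilde\nu$ has a polynomial density of degree $\Delta=O(k\log(k/\epsilon))$ on a box.

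Let $\cY$ be the family constructed for $\tilde\nu$. Changing the source moves each generated distribution by at most $\epsilon/20$, so (\ref{hahn}) gives $\|\mu-\mu'\|_\cY\ge\TV(\mu,\mu')-\epsilon/5$ on $\cG$. Since $\log(1+\Delta)=O(k+\log\log(1/\epsilon))$, Lemma \ref{count} bounds the VC dimension by $CV_+$. \qed

\begin{thebibliography}{99}\small
\bibitem{AGLMZ} S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}, 2017.
\bibitem{ARZ} S. Arora, A. Risteski and Y. Zhang. Do GANs learn the distribution? Some theory and empirics. \emph{ICLR}, 2018.
\bibitem{BT} B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. \emph{NeurIPS}, 2018.
\bibitem{Bar} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 2002.
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
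\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. On the Betti numbers of sign conditions. \emph{Proc. Amer. Math. Soc.}, 2005.
\bibitem{BN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 2001.
\bibitem{Ber} Q. Berthet. Optimal testing for planted satisfiability problems. \emph{Electron. J. Stat.}, 2015.
\bibitem{OM} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler. \emph{Oriented Matroids}. Cambridge University Press, 2nd edition, 1999.
\bibitem{Cal} N. Calkin. Dependent sets of constant weight binary vectors. \emph{Combin. Probab. Comput.}, 1997.
\bibitem{CLL} S. Chen, J. Li and Y. Li. Learning (very) simple generative models is hard. \emph{NeurIPS}, 2022.
\bibitem{CLLM} S. Chen, J. Li, Y. Li and R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. \emph{ICLR}, 2022.
\bibitem{DDFHP} I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.}, 2022.
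\bibitem{DL} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DKN} I. Diakonikolas, D. Kane and V. Nikishkin. Testing identity of structured distributions. \emph{SODA}, 2015.
\bibitem{DP} M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. \emph{ICALP}, 2008.
\bibitem{GP} P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 2024.
\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem{Ing} Yu. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory Probab. Appl.}, 1987.
\bibitem{JKURP} A. Jalal, J. Kang, A. Uppal, K. Ramchandran and E. Price. Learning a 1-layer conditional generative model in total variation. \emph{NeurIPS}, 2023.
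\bibitem{KRW} J. Kim, A. Rinaldo and L. Wasserman. Minimax rates for estimating the dimension of a manifold. \emph{J. Comput. Geom.}, 2019.
\bibitem{Lia} T. Liang. How well generative adversarial networks learn distributions. \emph{JMLR}, 2021.
\bibitem{LO} D. Lopez-Paz and M. Oquab. Revisiting classifier two-sample tests. \emph{ICLR}, 2017.
\bibitem{Pan} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory}, 2008.
\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 1993.
\bibitem{Sie} A. Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM J. Comput.}, 2004.
\bibitem{WDS} S. Wu, A. Dimakis and S. Sanghavi. Learning distributions generated by one-layer ReLU networks. \emph{NeurIPS}, 2019.
\bibitem{YLW} Y. Yang, Z. Li and Y. Wang. On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks}, 2022. arXiv:2101.12353.
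\bibitem{Yat} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\end{thebibliography}
\end{document}
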